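# THE ERROR LAWS THAT CAN BE BOOTSTRAPPED WITH MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider fixed-design regression with $n$ observations, $p$ parameters, and independent, identically distributed errors of finite variance. For which error laws does resampling the residuals work when $p/n$ has a positive limit? Suppose the residuals are multiplied by bounded nonrandom weights that correct their variance, and the designs converge in a sense that always holds along a subsequence. Then the resampling distribution is consistent for at most one error law, up to scale. This law is a normal scale mixture, and may be heavy-tailed. It exists if and only if the designs satisfy an explicit inequality; otherwise, no error law makes the bootstrap valid for all contrasts.

For standardized residuals, with leverages bounded away from 1, validity for all contrasts characterizes the normal law, provided the errors are symmetric, or the design is balanced, or $\lim p/n\ge 1/2$. The constant $1/2$ is sharp. For every smaller positive limit there are designs and a skewed law for which the resampling distribution is inconsistent, yet the bootstrap is valid for all contrasts.

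KEY WORDS AND PHRASES: *Residual bootstrap, Smoothing transformation, Normal scale mixtures, Characterization of the normal law.*

## 1. INTRODUCTION

This paper takes up the negative half of Bickel and Freedman (1983), referred to as BF. The model is

$$Y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is a nonrandom $n\times p$ matrix of rank $p<n$. The errors $\varepsilon_j$ are independent, with a common law $F$ that does not depend on $n$ and has mean 0 and finite positive variance. The procedures below are scale equivariant, so the variance of an error law is taken to be 1.

Let $H=X(X^TX)^{-1}X^T$ and $\Gamma=I-H$. The residuals $\hat\varepsilon=\Gamma\varepsilon$ have too small a variance. To correct it, put $\tilde\varepsilon_i=w_i\hat\varepsilon_i$, where the weights are nonrandom and, for a fixed $K$,

$$0<w_i\le K,\qquad n^{-1}\sum_i w_i^2\Gamma_{ii}=1. \tag{1.2}$$

The usual choices are the *rescaled* residuals, with $w_i^2=n/(n-p)$, and the *standardized* residuals, with $w_i^2=1/\Gamma_{ii}$. For the first, (1.2) keeps $p/n$ away from 1. For the second, it keeps the leverages $H_{ii}$ away from 1. The bootstrap draws errors from the empirical law $\hat F_n$ of the centered $\tilde\varepsilon_i$.

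### Notation

A normalized least squares contrast $c^T(\hat\beta-\beta)$ has the form $\sum a_j\varepsilon_j$, with $a$ a unit vector in the column space of $X$. Write $\Psi_a(F)$ for its law; the bootstrap estimate is $\Psi_a(\hat F_n)$. Let $d_2$ be the Mallows metric, which metrizes weak convergence together with convergence of second moments. By Theorem 1.1(b) of BF, any two laws with mean 0 and finite variance satisfy

$$d_2[\Psi_a(F),\Psi_a(G)]\le d_2(F,G). \tag{1.3}$$

Call $\hat F_n$ *consistent* if $d_2(\hat F_n,F)\to0$ in probability. The bootstrap is *valid for all contrasts* if $\sup_a d_2[\Psi_a(\hat F_n),\Psi_a(F)]\to0$ in probability. It *fails* for a sequence of contrasts if the Lévy–Prokhorov distance between these two laws exceeds a positive constant with probability tending to 1.

Throughout, $\phi$ is the characteristic function of $F$, the variable $Z$ has the standard normal law $\Phi$, and $C$ is a constant that may change from line to line. A *normal scale mixture* is the law of $W^{1/2}Z$, with $W\ge0$ independent of $Z$.

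BF proved that the bootstrap is valid for all contrasts if $p/n\to0$. When $p/n\to\alpha\in(0,1)$, they proved failure in two cases. In the first, the errors are normal and the leverages have a nondegenerate limiting distribution. In the second, the design is *balanced*, meaning that $n^{-1}\sum|H_{ii}-\alpha|\to0$. Here $F$ must be symmetric, have a Laplace transform near 0, and not have the law of $(1-\alpha)\varepsilon_1$ as a convolution factor. These conditions leave out the Laplace, logistic and Student laws. BF also noted the difficulty of describing $\hat F_n$ in general.

Mammen (1996) gave an expansion for the empirical process of residuals with growing $p$. For random designs with $p$ proportional to $n$, El Karoui and Purdom (2018) studied the distortion of the residuals and proposed corrections for inference on a fixed coordinate. Liang and Ma (2026) proved variance consistency for a modified pairs bootstrap in that regime. To my knowledge, the error laws for which residual resampling itself succeeds have not been determined.

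The first step is to find the limit of $\hat F_n$. The *profile* of a vector of length at most $K$ consists of its positive entries in decreasing order, its negative entries in increasing order, and its squared length $v$. Both lists are padded with zeros. Allow also infinite profiles $(x,v)$ with $\sum x_j^2\le v\le K^2$. Under coordinatewise convergence, the profiles form a compact metric space.

To a profile attach the variable $\sum x_j\varepsilon_j+(v-\sum x_j^2)^{1/2}Z$. Its characteristic function is

$$e^{-vt^2/2}\prod_j g(x_jt),\qquad\text{where } g(t)=e^{t^2/2}\phi(t)=1+o(t^2).$$

This is a continuous function of the profile, since the entries beyond the first $N$ in either list are at most $K/\sqrt N$ in size. For the same reason, $\sum|x_j|^s$ is continuous for $s>2$, and so is $\sum x_j^r$ for integers $r\ge3$.

The assumption on the designs is this:

> $p/n\to\alpha>0$, and the empirical law of the profiles of the $n$ rows $(w_i\Gamma_{ij})_j$ converges weakly to the law of a random profile $(T,V)$. (1.4)

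By compactness, (1.4) holds along a subsequence whenever $p/n$ does not tend to 0. By (1.2), $EV=1$. For standardized residuals $V=1$ a.s., and the same holds for rescaled residuals in a balanced design.

Let $\mathcal RF$ be the law of

$$\sum_j T_j\varepsilon_j+\Big(V-\sum_j T_j^2\Big)^{1/2}Z, \tag{1.5}$$

where $(T,V)$, $Z$ and the $\varepsilon_j$ are independent. It has mean 0 and variance 1.

**Lemma 1.1.** *Assume (1.1–2) and (1.4). Then $d_2(\hat F_n,\mathcal RF)\to0$ in probability.*

The proof is in the appendix. Next define

$$m(s)=E\sum_j|T_j|^s,\qquad s\ge2. \tag{1.6}$$

This function is convex and continuous, and $m(2)\le1$. For $s>2$ it can be read off the designs:

$$m(s)=\lim\, n^{-1}\sum_{i,j}|w_i\Gamma_{ij}|^s .$$

The decisive condition is

$$m(s)<1\quad\text{for some } s>2. \tag{1.7}$$

When it holds, the set of such $s$ is an interval $(2,s_*)$, with $s_*\le\infty$.

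**Theorem 1.1.** *Assume (1.1–2) and (1.4). If (1.7) is false, $\hat F_n$ is inconsistent for every $F$. If (1.7) is true, there is exactly one law $F_*$ for which $\hat F_n$ is consistent, and it has the following properties.*

*(a) If $F=F_*$, the bootstrap is valid for all contrasts. For every $F$, the iterates $\mathcal R^kF$ converge weakly to $F_*$.*

*(b) $F_*$ is a normal scale mixture. It is normal if and only if $V=1$ a.s.*

*(c) For $s>2$, $F_*$ has a finite absolute moment of order $s$ if and only if $m(s)<1$. If $\max_j|T_j|\le1$ a.s., its Laplace transform is finite near 0.*

The map $\mathcal R$ is a smoothing transformation with an added normal term. Fixed points of such maps have been studied by Durrett and Liggett (1983), Rösler (1992), Caliebe and Rösler (2003), and Alsmeyer and Meiners (2013). Their form and moments are familiar from that work, and the exponential bound below follows Rösler's method. The Fourier contraction is of the kind used by Gabetta, Toscani and Wennberg (1995). What is new here is the connection with the bootstrap, and the results on contrasts in Sections 2 and 3, where the equation is no longer a fixed point equation.

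*Proof.* By Lemma 1.1, consistency is equivalent to $\mathcal RF=F$. Lemma 3.1 below, whose proof does not use this theorem, shows that this equation forces (1.7) and gives $F$ a moment of every order $s<s_*$.

Now assume (1.7), and fix $s\in(2,4]$ with $m(s)<1$. Put

$$Sf(t)=E\sum_jf(T_jt). \tag{1.8}$$

If the characteristic functions of two laws differ by at most $f(t)$ in absolute value, those of their images under $\mathcal R$ differ by at most $Sf(t)$. Also, $S$ multiplies $|t|^s$ by $m(s)$.

The characteristic functions of $\Phi$ and $\mathcal R\Phi$ differ by at most $C|t|^s$. So those of $\mathcal R^k\Phi$ and $\mathcal R^{k+1}\Phi$ differ by at most $Cm(s)^k|t|^s$. They converge to a function of the form $1-t^2/2+O(|t|^s)$. It is the characteristic function of a law $F_*$ with mean 0, variance 1 and $\mathcal RF_*=F_*$.

Claim (a). For any $F$ and $\delta>0$, the characteristic functions of $F$ and $F_*$ differ by at most $\delta t^2+C_\delta|t|^s$. After $k$ steps the bound is $\delta t^2+C_\delta m(s)^k|t|^s$. Hence $\mathcal R^kF\to F_*$, which also proves uniqueness. Validity follows from (1.3).

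Claim (b). The class of normal scale mixtures is closed under $\mathcal R$ and under weak limits. The characteristic function of $\mathcal R\Phi$ is $Ee^{-Vt^2/2}$, and this equals $e^{-t^2/2}$ exactly when $V=1$ a.s.

Claim (c). First observe that

> with positive probability, either two of the $T_j$ are nonzero or $V>\sum T_j^2$. (1.9)

Otherwise $m(s)=EV^{s/2}\ge1$ for all $s$. For independent symmetric $\xi_j$, Jensen's inequality conditional on the $|\xi_j|$ gives $E|\sum\xi_j|^s\ge E(\sum\xi_j^2)^{s/2}$. Apply this to (1.5), given $(T,V)$. If the $s$th absolute moment $\mu$ of $F_*$ is finite, (1.9) yields $\mu>m(s)\mu$. So $m(s)<1$.

Finally, suppose all $|T_j|\le1$. Then $m$ is nonincreasing, so $m(4)<1$. Let $b\ge1$, and suppose that

$$\int e^{\theta x}dF(x)\le\exp(\theta^2/2+b\theta^4)\qquad\text{for } b\theta^2\le1 .$$

In that range, the Laplace transform of $\mathcal RF$ is at most $Ee^\xi$, where $\xi=V\theta^2/2+b\theta^4\sum T_j^4\le\frac32K^2\theta^2$. Thus

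$$Ee^\xi\le1+\theta^2/2+[bm(4)+C]\theta^4,$$

with $C$ depending only on $K$. For large $b$ the bound is therefore inherited by $\mathcal RF$. It holds for $\Phi$, so it holds for $F_*$ by Fatou's lemma. ∎

The results on contrasts carry over to $t$-statistics, in the Lévy–Prokhorov metric. Indeed, $\hat\sigma=\|\Gamma\varepsilon\|/\sqrt{n-p}$ tends to 1 in probability by Lemma A.1. So does its bootstrap version: couple the resampled errors with errors from $\mathcal RF$, which changes $\hat\sigma$ by at most $d_2(\hat F_n,\mathcal RF)$ in conditional $L_2$ norm. Moreover, the bootstrap $t$-statistic is unchanged when all residuals are multiplied by a constant. The results for rescaled residuals thus apply to the original studentized bootstrap, which uses raw residuals.

One can also fix $F$ and ask whether $p/n\to0$ is necessary for consistency.

**Theorem 1.2.** *Assume (1.1) and use rescaled residuals, with no bound on the weights. Given $F$, there is a sequence of designs with $n-p\to\infty$ and $\liminf p/n>0$ along which $\hat F_n$ is consistent if and only if $F$ is a normal scale mixture.*

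*Proof.* The average of the $\tilde\varepsilon_i$ has second moment at most $1/(n-p)$, so centering can be ignored.

Suppose $\hat F_n$ is consistent. If $p/n$ has a limit point below 1, apply Theorem 1.1 along a subsequence. Otherwise $\delta=(1-p/n)^{1/2}\to0$. Put $x_{ij}=\Gamma_{ij}/\delta$ and $v_i=\Gamma_{ii}/\delta^2$, so the $v_i$ average to 1. The set $J=\{j:\Gamma_{jj}>\delta\}$ has at most $\delta n$ elements.

Convergence in $d_2$ makes the squares uniformly integrable, so $n^{-1}\sum_{j\in J}\tilde\varepsilon_j^2\to0$ in probability. By Lemma A.1, the mean $n^{-1}\sum_{j\in J}v_j$ of this quadratic form also tends to 0. Since $\Gamma_{ij}^2\le\Gamma_{ii}\Gamma_{jj}$,

$$n^{-1}\sum_i\max_jx_{ij}^2\le n^{-1}\sum_i\Big(\sum_{j\in J}x_{ij}^2+\delta v_i\Big)=n^{-1}\sum_{j\in J}v_j+\delta\to0 .$$

Lindeberg's theorem now gives $\phi(t)=\lim n^{-1}\sum_ie^{-v_it^2/2}$. So $F$ is a normal scale mixture.

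Conversely, let $F$ be the law of $W^{1/2}Z$. Choose $b\in R^N$ with $\|b\|^2=N$, such that the empirical law of its entries converges in $d_2$ to the law of $W^{1/2}$. Then $\max b_i^2/N\to0$. Take $n=N^2$, and let $\Gamma$ be block diagonal with $N$ blocks $bb^T/N$. Thus $n-p=N$.

The rescaled residuals are the products $b_i\xi_k$, where $\xi_k=N^{-1/2}\sum_j b_j\varepsilon_{kj}$. The $\xi_k$ are independent, and their common law tends to $\Phi$ in $d_2$. By coupling with normal variables, so does their empirical law, in probability. The empirical law of the products therefore tends weakly to $F$, and its second moment tends to 1. ∎

Consistency of $\hat F_n$ is sufficient for the bootstrap to be valid for all contrasts. Example 2.4 shows that it is not necessary, and Section 3 gives conditions under which it is.

## 2. EXAMPLES

The first three examples use rescaled residuals. If $F$ has fourth moment $\mu_4$, then (1.5) gives

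$$\mu_4(\mathcal RF)=m(4)\mu_4+3[EV^2-m(4)],\qquad EV^2\ge m(4). \tag{2.1}$$

**Example 2.1.** *The bootstrap may require heavy tails.* Take a one-way layout with half the observations in a control group and the rest in treatment groups of size 2. This is a case of Example 2.3 in BF, with $\alpha=1/4$. With probability $1/2$ the profile has the single entry $2/\sqrt3$; otherwise it has the entries $\pm1/\sqrt3$. So

$$m(s)=\tfrac12(4/3)^{s/2}+3^{-s/2},$$

which is below 1 exactly for $2<s<4$. The bootstrap is valid for all contrasts under the law $F_*$ that solves

$$\phi(t)=\tfrac12\phi(2t/\sqrt3)+\tfrac12|\phi(t/\sqrt3)|^2 .$$

This law has all moments of order less than 4, and an infinite fourth moment. By (2.1), $\mathcal R$ increases any finite fourth moment by exactly $1/3$. So the bootstrap fails for a treatment mean under every law with a fourth moment.

**Example 2.2.** *There may be no good law.* In a one-way layout, put a fraction $q\in(0,1)$ of the observations in groups of size 2, and the rest in groups of size 1. Then $m(s)=(2q)^{1-s/2}$. One contrast is a single error, so the bootstrap is valid for all contrasts if and only if $q>1/2$ and $F=F_*$. The mixing variable $W$ of $F_*$ is the limit of the normalized population size in a Galton–Watson process, in which an individual has two children with probability $q$ and otherwise none.

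**Example 2.3.** Suppose $\max_{i\ne j}|H_{ij}|\to0$. Suppose also that the empirical law of the $\Gamma_{ii}$ tends to that of a variable $\Lambda$ with $P(0<\Lambda<1)>0$. Then $m(2)=E\Lambda^2/E\Lambda<1$, so $F_*$ exists. Its mixing variable solves

$$W\overset{d}{=}\frac{\Lambda^2W+\Lambda(1-\Lambda)}{1-\alpha},$$

with $\Lambda$ and $W$ independent on the right. Apply Theorem 3.1(b)(iv) to the fitted value of highest leverage. It shows that the bootstrap is valid for all contrasts if and only if $F=F_*$.

BF remarked that standardizing the residuals is of no help for nonnormal errors. The last example is an exception.

**Example 2.4.** *For every $\alpha\in(0,1/2)$, there are designs with $p/n\to\alpha$ and a skewed law $F$ such that the standardized bootstrap is valid for all contrasts, although $\hat F_n$ is inconsistent.*

Measure each of $p-1$ effects twice, with opposite signs:

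$$Y_{k1}=\beta_k+\varepsilon_{k1},\qquad Y_{k2}=-\beta_k+\varepsilon_{k2}.$$

The other observations form a control group with mean $\beta_0$. Put $q=2\alpha$. Both standardized residuals in pair $k$ equal $(\varepsilon_{k1}+\varepsilon_{k2})/\sqrt2$. Hence $\mathcal RF$ has characteristic function

$$\gamma(t)=(1-q)\phi(t)+q\,\phi(t/\sqrt2)^2 .$$

Every contrast is a combination of the differences $\varepsilon_{k1}-\varepsilon_{k2}$ and the normalized control mean. The last is asymptotically normal under both $F$ and $\mathcal RF$. By Lemma 1.1 and (1.3), it suffices to find $F$ with $|\gamma|=|\phi|$ and $\gamma\ne\phi$. These requirements do not depend on scale.

Put

$$B(z)=\Big(\frac{1+z}{1-z}\Big)^2\Big(\frac{2-z}{2+z}\Big)^4,\qquad u(z)=\frac{1-q+B(z)}{2-q},\qquad M(z)=\prod_{k\ge0}u(2^{-k/2}z)^{2^k}.$$

Since $B(z)=1+z^3+O(z^4)$, the product converges away from the poles. It satisfies $M(z)=u(z)M(z/\sqrt2)^2$. Define

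$$\phi(t)=e^{-vt^2/2}M(\mathrm it),$$

with $v$ large. Then

$$\phi(t)=\phi(t/\sqrt2)^2\,\frac{1-q+B(\mathrm it)}{2-q},\qquad \gamma(t)=\phi(t/\sqrt2)^2\,\frac{1+(1-q)B(\mathrm it)}{2-q}.$$

Because $|B(\mathrm it)|=1$, these have the same modulus. They are unequal, because $B$ is not identically 1.

It remains to show that $\phi$ is a characteristic function. Consider the strip $-5/2\le\operatorname{Re}z\le5/4$. For $k\ge1$, the points $\zeta=2^{-k/2}z$ stay away from the poles $1$ and $-2$ of $u$, so $|u(\zeta)|\le\exp\{C\min(|\zeta|^3,1)\}$. Also

$$\sum_{k\ge1}2^k\min(2^{-3k/2}|z|^3,1)\le C|z|^2 .$$

Thus $f(z)=(1-z)^2(1+z/2)^4M(z)$ is analytic on the strip and bounded there by $Ce^{C|z|^2}$. It is positive on the real segment, since $B\ge0$ on the real line and the two poles are cancelled exactly.

By Lemma A.2, $e^{-vt^2/2}f(\mathrm it)(1-\mathrm it)^{-1}(1+\mathrm it/2)^{-1}$ is a characteristic function for large $v$. Multiplying by the characteristic function $(1-\mathrm it)^{-1}(1+\mathrm it/2)^{-3}$ gives $\phi$.

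The law $F$ has mean 0, a positive third moment, and a Laplace transform near 0. By Cramér's theorem, the fixed law of $\hat\beta_k-\beta_k$ is not normal for $k\ge1$. So the bootstrap succeeds here where the normal approximation does not.

## 3. FAILURE FOR OTHER LAWS

If $\max_j|a_j|\to0$, both $\Psi_a(F)$ and $\Psi_a(\mathcal RF)$ tend to $\Phi$, and the bootstrap works. Call a sequence of contrasts *concentrated* if $\liminf\max_j|a_j|>0$. Such sequences always exist. The normalized $i$th fitted value has $a_j=H_{ij}/\sqrt{H_{ii}}$, and $\max_iH_{ii}\ge p/n$.

**Theorem 3.1.** *Assume (1.1–2) and (1.4), and take any concentrated sequence of contrasts.*

*(a) If (1.7) is false, the bootstrap fails for this sequence, whatever $F$ may be.*

*(b) If (1.7) is true and $F\ne F_*$, it fails in each of these cases:*

*(i) $F$ lacks some absolute moment that $F_*$ has;*

*(ii) $F$ has all moments, and either $F$ is symmetric or the $a_j$ are nonnegative;*

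*(iii) $\phi$ is real and positive;*

*(iv) the second largest of the $|a_j|$ tends to 0.*

The next theorem covers standardized residuals, and rescaled residuals in balanced designs.

**Theorem 3.2.** *Assume (1.1–2) and (1.4), with $V=1$ a.s. If $F$ is normal, the bootstrap is valid for all contrasts. Suppose $F$ is not normal.*

*(a) If $F$ is symmetric, or has an infinite absolute moment, the bootstrap fails for every concentrated sequence of contrasts.*

*(b) If the design is balanced, or if $\alpha\ge1/2$, the bootstrap fails for some sequence of fitted values.*

### Notes

1. For balanced designs, Theorem 3.2(b) replaces the three conditions that BF put on $F$ by nonnormality, which is necessary. For general designs, Example 2.4 shows that $1/2$ cannot be lowered.

2. Under Theorem 3.2(a), the bootstrap works for a sequence of contrasts only if $\max|a_j|\to0$. In that case normal theory works too.

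3. If $\max|T_j|\le1$ a.s., cases (i) and (ii) cover every symmetric $F\ne F_*$. For rescaled residuals, this holds if every leverage is at least $1-\sqrt{1-\alpha}$. Case (iii) covers the Student, Laplace and logistic laws with no such restriction.

4. I have not settled whether a symmetric law other than $F_*$ can ever succeed for all contrasts. It would need an infinite moment and a characteristic function with a zero, and some $|T_j|$ would have to exceed 1 with positive probability.

5. The bound on the weights is needed. Let $\Gamma$ consist of $2\times2$ blocks that project onto $(1,\delta_n)$, with $\delta_n\downarrow0$. Both standardized residuals in a block are nearly equal to its first error. So $\hat F_n$ is consistent for every $F$.

Write $G=\mathcal RF$, with characteristic function $\gamma$. Suppose the bootstrap does not fail for a concentrated sequence. By Lemma 1.1 and (1.3), the Lévy–Prokhorov distance between $\Psi_a(F)$ and $\Psi_a(G)$ tends to 0 along a subsequence. Pass to a limiting profile, and cancel the common normal factor. The result is

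$$\prod_j\phi(a_jt)=\prod_j\gamma(a_jt)\quad\text{for all }t,\qquad 0<\sum_j a_j^2\le1. \tag{3.1}$$

The equation $\mathcal RF=F$ is the case of one coefficient. Equation (3.1) resembles those in the theory of identically distributed linear forms; see Kagan, Linnik and Rao (1973, Chapter 2). There, moment conditions often have to be assumed. The main point here is that they follow from the equation.

**Lemma 3.1.** *Assume (1.1–2) and (1.4). If (3.1) holds, then (1.7) holds, and $E|\varepsilon_1|^s<\infty$ for every $s>2$ with $m(s)<1$.*

*Proof.* We begin with a fact about the designs:

$$\text{if } V=1 \text{ a.s., then } m(4)\le1-2\alpha/K^2. \tag{3.2}$$

Put $v_i=w_i^2\Gamma_{ii}$. The diagonal entry of row $i$ has square $v_i\Gamma_{ii}$, and the other squares sum to $v_iH_{ii}$. Since $\Gamma_{ii}\ge v_i/K^2$,

$$\sum_j(w_i\Gamma_{ij})^4\le v_i^2(1-2\Gamma_{ii}H_{ii})\le v_i^2-2K^{-2}v_i^3H_{ii}.$$

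Averaging over $i$ proves (3.2).

Near 0, put $\ell(t)=\log\phi(t)+t^2/2$ and $\ell_G(t)=\log\gamma(t)+t^2/2$. Both are $o(t^2)$. Let $Lf(t)=\sum f(a_jt)$. Then (3.1) and (1.5) give

$$L\ell=L\ell_G,\qquad \ell_G(t)=\log E\exp\Big\{(1-V)t^2/2+\sum_j\ell(T_jt)\Big\}. \tag{3.3}$$

The operators $L$ and $S$ commute on functions that are $O(t^2)$. For $s\ge2$, both preserve the estimates $O(|t|^s)$ and $o(|t|^s)$ at 0.

Let $U=\sum a_j(\varepsilon_j-\varepsilon_j')$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Its characteristic function $\psi$ satisfies $\log\psi=-t^2\sum a_j^2+2L\operatorname{Re}\ell$. A nonzero multiple of an error is an independent summand of $U$, so $F$ has every absolute moment that $U$ has.

*Step 1. An approximate linear equation.* Suppose $EU^{2k}<\infty$, where $k\ge1$. Put

$$c_k(x)=(-1)^{k+1}\Big[\cos x-\sum_{r=0}^k\frac{(-1)^rx^{2r}}{(2r)!}\Big],\qquad \Delta(t)=Ec_k(tU).$$

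The function $c_k$ lies between 0 and $Cx^{2k}$. It is asymptotic to $x^{2k+2}/(2k+2)!$ at 0, and bounded away from 0 for $|x|\ge1$. Thus $0\le\Delta(t)\le Ct^{2k}$ everywhere, and $\Delta(t)=o(t^{2k})$ at 0. We claim that

$$|\Delta(t)-S\Delta(t)|\le Ct^{2k+2}\qquad\text{for all } t. \tag{3.4}$$

Only small $t$ need be considered. Write $\ell=P+\rho$, where $P$ is the Taylor polynomial of degree $2k$ and $\rho=o(t^{2k})$. The exponent in (3.3) is $Q(t)+\sum\rho(T_jt)$. Here $Q$ is a polynomial with bounded random coefficients, $Q(t)=O(t^2)$, and $Q(-t)=\overline{Q(t)}$. Expanding the exponential and the logarithm gives

$$\ell_G=\log Ee^{Q}+S\rho+O(t^{2k+2}).$$

The real part of $\log Ee^Q$ is even and analytic near 0. Take real parts, apply $L$, and put $y=2L\operatorname{Re}\rho$. By (3.3), $y-Sy$ is a polynomial of degree at most $2k$, plus $O(t^{2k+2})$. The polynomial vanishes, because $y-Sy=o(t^{2k})$.

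Finally, $\log\psi$ is an even polynomial plus $y$. So $\psi$ differs from its Taylor polynomial of degree $2k$ by $y+O(t^{2k+2})$. This difference is $(-1)^{k+1}\Delta$, and (3.4) follows.

*Step 2. Moments, given (1.7).* Suppose $2k<s_*$ and $EU^{2k}<\infty$, as is the case for $k=1$. Take $s<s_*$ in $(2k,2k+2]$. Use (3.4) for $|t|\le1$ and the bound $\Delta\le Ct^{2k}$ for $|t|>1$. Then $\Delta\le S\Delta+C|t|^s$ everywhere. By iteration,

$$\Delta\le S^N\Delta+C|t|^s/[1-m(s)].$$

For each $\delta>0$ we have $\Delta\le\delta t^{2k}+C_\delta|t|^s$. Since $m(2k)\le1$ and $m(s)<1$, it follows that $S^N\Delta\to0$ pointwise. Hence $\Delta\le C|t|^s$.

If $2k+2<s_*$, take $s=2k+2$. Fatou's lemma gives $EU^{2k+2}<\infty$, and the argument can be repeated with $k+1$. Otherwise,

$$P(|U|\ge x)\le C\Delta(1/x)\le Cx^{-s}$$

for $s$ arbitrarily near $s_*$. In either case, all moments of order below $s_*$ are finite.

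*Step 3. Proof of (1.7).* Suppose instead that $m(s)\ge1$ for all $s>2$. Then $m(2)=1$. Define the law of a variable $\Theta$ in $(0,K]$ by $Ef(\Theta)=E\sum T_j^2f(|T_j|)$. We have $E\Theta^h=m(2+h)\ge1$ for all $h>0$. Letting $h\downarrow0$ gives $E\log\Theta\ge0$.

Suppose first that $\Theta=1$ a.s. Then each $T_j$ is 0 or $\pm1$, so $S$ fixes even functions and $m(4)=1$. By (3.2), $\operatorname{var}V>0$. Expanding (3.3) to second order gives

$$\operatorname{Re}\ell_G(t)=\operatorname{Re}\ell(t)+\tfrac18t^4\operatorname{var}V+o(t^4).$$

This contradicts $L\ell=L\ell_G$.

So $\Theta$ is not a.s. 1, and $m(4)=E\Theta^2>1+2E\log\Theta\ge1$. If $EU^4$ were finite, (3.3) would make the fourth cumulants of $F$ and $G$ equal, contrary to (2.1). Hence $EU^4=\infty$. With $k=1$, Fatou's lemma gives $\Delta(t)/t^4\to\infty$ as $t\to0$.

For $t>0$ put $z(t)=\Delta(t)/t^2-bt^2$, where $b[m(4)-1]$ is the constant in (3.4). Then

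$$Ez(\Theta t)=S\Delta(t)/t^2-bm(4)t^2\le z(t).$$

The function $z$ is continuous, tends to 0 at 0, and is positive on $(0,Kt_0]$ for some $t_0>0$.

Start at $t<t_0$, and multiply by independent copies of $\Theta$ until the product exceeds $t_0$. This happens a.s., because $\log\Theta$ has nonnegative mean and is not a.s. 0. The values of $z$ along the stopped walk form a nonnegative supermartingale. Therefore

$$z(t)\ge\min_{[t_0,Kt_0]}z>0 .$$

Letting $t\to0$ gives a contradiction. ∎

*Proof of Theorem 3.1.* Suppose the bootstrap does not fail, so that (3.1) holds. Lemma 3.1 settles claim (a) and case (i). In case (iv), the limiting profile has a single nonzero entry. So $F=G$, and $F=F_*$.

Case (ii). The law $G$ also has all moments. Let $\kappa_r$ and $\kappa_r'$ be the cumulants of $F$ and $G$. By (3.3),

$$(\kappa_r-\kappa_r')\sum_ja_j^r=0,\qquad r\ge3. \tag{3.5}$$

If $F$ is symmetric, so is $G$. Under either hypothesis, then, $F$ and $G$ have the same moments $\mu_r$.

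Put $\tau_r=\sum T_j^r$. Expanding the $r$th power of (1.5) gives

$$\mu_r=\mu_rE\tau_r+Q_r,\qquad r\ge3,$$

where $Q_r$ is a polynomial in $\mu_2,\dots,\mu_{r-2}$ whose coefficients depend only on the law of $(T,V)$. If $r$ is even and the odd moments in this list vanish, (1.9) shows that $Q_r>0$.

Suppose $F$ and $F_*$ have the same moments through order $2k$, as they do for $k=1$. Then $Q_{2k+2}>0$, so $m(2k+2)<1$, and $F_*$ has $2k+2$ moments. For $r=2k+1$ and $r=2k+2$ we have $|E\tau_r|\le m(r)<1$. Both laws therefore have $r$th moment $Q_r/(1-E\tau_r)$.

By induction, all moments agree and $m(2k)<1$ for all $k\ge2$. This forces $\max|T_j|\le1$ a.s. By Theorem 1.1(c), $F_*$ is determined by its moments, so $F=F_*$.

Case (iii). Here $F$ is symmetric. If $V=1$ a.s., then $F_*=\Phi$, and case (i) or (ii) applies. Otherwise, the event $A=\{V\le\theta\}$ has positive probability for some $\theta<1$.

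The functions $u=-\log\phi$ and $u_G=-\log\gamma$ are finite, continuous and nonnegative, and both are asymptotic to $t^2/2$ at 0. Put $S_Af(t)=E[\sum f(T_jt)\mid A]$. Restricting the expectation that defines $\gamma$ to $A$, and using Jensen's inequality, gives

$$u_G\le-\log P(A)+t^2/2+S_Au .$$

Since $u_G=O(t^2)$ at 0, it follows that $u_G\le S_Au+Ct^2$ everywhere. By (3.1), the function $y=Lu=Lu_G$ then satisfies $y\le S_Ay+Ct^2$.

Let $N_b$ be the supremum of $y(t)/t^2$ over $0<|t|\le b$; it is finite. On $A$ we have $\sum T_j^2\le\theta$, so $N_b\le\theta N_b+C$. Hence $y\le Ct^2$ on the whole line. Each term of $Lu$ and of $Lu_G$ is at most $y$, so $h=u-u_G$ satisfies $|h|\le Ct^2$.

By Lemma 3.1, $F$ has a moment of some order $s\in(2,3)$. By (3.3), $h=O(|t|^s)$ at 0. For $2<z<s$, therefore, the following integrals converge absolutely:

$$0=\int_0^\infty Lh(t)\,t^{-z-1}dt=\Big(\sum_j|a_j|^z\Big)\int_0^\infty h(t)\,t^{-z-1}dt .$$

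The Mellin transform of $h$ vanishes on an interval, so $h=0$. Thus $F=G$, and $F=F_*$. ∎

*Proof of Theorem 3.2.* All $|T_j|\le1$, and (3.2) shows that $m(s)<1$ for every $s>2$. Theorem 1.1 gives $F_*=\Phi$. The assertion for normal errors follows, and claim (a) is contained in Theorem 3.1.

Claim (b). Among the fitted values with $H_{ii}\ge\alpha/2$, choose one that maximizes the Lévy–Prokhorov distance between $\Psi_a(F)$ and $\Psi_a(G)$. If the bootstrap does not fail for this sequence, pass to a subsequence along which the maximum tends to 0. Then (3.1) holds for every limiting profile of such fitted values. By Lemma 3.1, $F$ has all moments, so (3.5) holds for each of these profiles.

Let $D=\{r\ge3:\kappa_r\ne\kappa_r'\}$. We first show that each $r\in D$ is odd and has $\tau_r$ a.s. constant. By (3.5), $r$ is odd. By compactness,

$$\max_{i:\,H_{ii}\ge\alpha/2}\Big|\sum_jH_{ij}^r\Big|\to0. \tag{3.6}$$

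Now $\sum_{j\ne i}H_{ij}^2=H_{ii}\Gamma_{ii}$, so

$$\sum_jH_{ij}^r\ge H_{ii}^r-(H_{ii}\Gamma_{ii})^{r/2}.$$

Together with (3.6), this gives $\limsup\max_iH_{ii}\le1/2$. The leverages average to $p/n$. So if $\alpha\ge1/2$, then $\alpha=1/2$ and the design is balanced.

The design is thus balanced under either hypothesis. Outside a set of $o(n)$ indices $i$, we have $w_i^2\to1/(1-\alpha)$ and

$$\sum_j\Gamma_{ij}^r=\Gamma_{ii}^r+H_{ii}^r-\sum_jH_{ij}^r\to(1-\alpha)^r+\alpha^r .$$

Hence $\tau_r$ is a.s. constant.

Since $V=1$, equation (3.3) gives the identity of formal power series

$$\sum_{r\ge3}\kappa_r'z^r/r!=\log E\exp\Big\{\sum_{r\ge3}\kappa_r\tau_rz^r/r!\Big\}.$$

The terms with $r\in D$ are nonrandom and can be taken outside the expectation. Suppose $\kappa_r\ne0$ for some $r\ge3$ not in $D$, and take the least such $r$. Comparing coefficients gives $\kappa_r=\kappa_r'=\kappa_rE\tau_r$. This is impossible, because $|E\tau_r|\le m(r)<1$.

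In particular, every even cumulant of order at least 4 vanishes. So $\varepsilon_1-\varepsilon_2$ has normal moments, and is normal. By Cramér's theorem $F$ is normal, contrary to hypothesis. ∎

## APPENDIX

**Lemma A.1.** *As $A$ ranges over the nonnegative definite matrices of trace at most 1, the forms $\varepsilon^TA\varepsilon$ are uniformly integrable. If $\operatorname{trace}A=1$ and the operator norm $\|A\|$ tends to 0, then $\varepsilon^TA\varepsilon\to1$ in probability.*

*Proof.* Write $\varepsilon_j=\varepsilon_j'+\varepsilon_j''$, where $\varepsilon_j'$ is $\varepsilon_j$ truncated at a high level and centered. Then $E\|A^{1/2}\varepsilon''\|^2\le E(\varepsilon_1'')^2$, which can be made arbitrarily small. The form $\|A^{1/2}\varepsilon'\|^2$ has mean $E(\varepsilon_1')^2\operatorname{trace}A$ and variance at most $C\operatorname{trace}A^2\le C\|A\|$. Both assertions follow from the triangle inequality. ∎

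*Proof of Lemma 1.1.* Let $x_i$ be the row $(w_i\Gamma_{ij})_j$, and put $\tilde\phi_n(t)=n^{-1}\sum_ie^{\mathrm it\tilde\varepsilon_i}$. By (1.4) and continuity in the profile, $E\tilde\phi_n(t)$ tends to the characteristic function of $\mathcal RF$.

The variance of $\tilde\phi_n(t)$ is the average, over pairs $(i,k)$, of

$$e^{-\|x+y\|^2/2}\prod_jg(x_j+y_j)-e^{-(\|x\|^2+\|y\|^2)/2}\prod_jg(x_j)g(y_j), \tag{A.1}$$

where in this display $x=tx_i$ and $y=-tx_k$, with coordinates $x_j$ and $y_j$. The ratio

$$[g(\xi+\eta)-g(\xi)g(\eta)]/(\xi^2+\eta^2),$$

taken as 0 at the origin, is continuous on the plane and vanishes on both axes. So on bounded sets it tends to 0 uniformly as $\xi\eta\to0$. All partial products in (A.1) are uniformly bounded. It follows that (A.1) is small whenever $|x^Ty|$ and $\max_j|x_jy_j|$ are small.

This is the case for all but $o(n^2)$ pairs, because

$$\sum_{i,k}(x_i^Tx_k)^2\le K^4\sum_{i,k}\Gamma_{ik}^2\le K^4n,\qquad \sum_{i,k,j}x_{ij}^2x_{kj}^2\le K^4\sum_j\Gamma_{jj}^2\le K^4n .$$

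The variance therefore tends to 0. So the empirical law of the $\tilde\varepsilon_i$ tends weakly to $\mathcal RF$ in probability.

Its second moment is $\varepsilon^TA\varepsilon$, where $A=n^{-1}\Gamma\operatorname{diag}(w_i^2)\Gamma$ has trace 1 and norm at most $K^2/n$. By Lemma A.1, this tends to 1 in probability. The average of the $\tilde\varepsilon_i$ has second moment at most $K^2/n$, so centering has no effect in the limit. ∎

**Lemma A.2.** *Let $f$ be analytic in a neighborhood of the strip $-5/2\le\operatorname{Re}z\le5/4$. Suppose that $f$ is positive on $[-5/2,5/4]$, that $f(0)=1$, and that $|f(z)|\le Ce^{C|z|^2}$ on the strip. Then for all large $v$,*

$$\frac{e^{-vt^2/2}f(\mathrm it)}{(1-\mathrm it)(1+\mathrm it/2)}$$

*is a characteristic function.*

*Proof.* Let $k$ be the inverse Fourier transform of the numerator. It is real, since $f(\bar z)=\overline{f(z)}$. For any $\theta$ in $[-5/2,5/4]$, moving the line of integration gives

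$$k(x)=(2\pi v)^{-1/2}e^{v\theta^2/2-\theta x}\,E\big[e^{\mathrm i(v\theta-x)Z/\sqrt v}f(\theta+\mathrm iZ/\sqrt v)\big].$$

As $v\to\infty$, $E|f(\theta+\mathrm iZ/\sqrt v)-f(\theta)|\to0$ uniformly in $\theta$.

Let $\varphi_v$ be the $N(0,v)$ density, and put $b=5v/4$ and $b'=5v/2$. Take $\theta=x/v$ for $x$ in $[-b',b]$, and the nearer endpoint otherwise. For large $v$, with positive constants $c$ and $C$ not depending on $v$, this gives $k\ge c\varphi_v$ on $[-b',b]$ and

$$|k(b+y)|\le C\varphi_v(b)e^{-5y/4},\qquad |k(-b'-y)|\le C\varphi_v(b')e^{-5y/2}\qquad(y>0).$$

In particular, $k$ is integrable, with integral $f(0)=1$.

The reciprocal of the denominator is the characteristic function of the density $\lambda$ equal to $\frac23e^{-x}$ for $x>0$ and $\frac23e^{2x}$ for $x\le0$. The slope of $\log\lambda$ lies between $-1$ and $2$. It is enough to show that

$$(k*\lambda)(x)=\int k(\xi)\lambda(x-\xi)\,d\xi\ge0 .$$

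The range $\xi>b$ contributes at most $4C\varphi_v(b)\lambda(x-b)$ in absolute value. The range $0\le\xi\le b$ contributes at least

$$c\,\varphi_v(b)\lambda(x-b)\int_0^be^{y/4-y^2/(2v)}dy .$$

Likewise, the range $\xi<-b'$ contributes at most $2C\varphi_v(b')\lambda(x+b')$ in absolute value, while $-b'\le\xi\le0$ contributes at least

$$c\,\varphi_v(b')\lambda(x+b')\int_0^{b'}e^{y/2-y^2/(2v)}dy .$$

Both integrals tend to infinity with $v$, and neither depends on $x$. So for large $v$, $k*\lambda$ is positive everywhere. ∎
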